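# A Short Proof of the Convergence of SCAFFOLD on Quadratics

Claude

*Autonomous unpublished manuscript*

***Abstract*—SCAFFOLD corrects the drift of local training in federated learning by means of control variates. Mangold and Moulines proved that, on quadratic objectives, it converges geometrically to a unique stationary distribution for every number of local steps. We give a short, self-contained proof of this theorem, with the same assumptions and the same rate. After a change of variables, one round is an affine map with a fixed matrix $M$. Its transpose is a sum of two terms with orthogonal ranges, so Pythagoras' theorem reduces the bound on $\|M\|$ to a scalar inequality. The stationary distribution is then the law of a geometric series. The same estimate gives accelerated communication and a stationary covariance of order $1/N$ for $N$ clients.**

***Index Terms*—federated learning, control variates, local training, Markov chains**

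## I. Introduction

Federated learning methods save communication by letting each client take several gradient steps between two averaging rounds. When the clients hold different objectives, these steps pull them towards different minimizers. SCAFFOLD [1] compensates for this with one control variate per client.

Most guarantees for SCAFFOLD restrict the product of the step size $\gamma$ and the number $H$ of local steps. In [1], [2], the restriction involves the smoothness constant. In [3], which treats another control variate update, it involves the similarity of the Hessians. SCAFFNEW [4] allows long local phases, but communicates at random times.

For quadratic objectives, Mangold and Moulines [5] removed the restriction on $H$. Theirs is the only proof of this result that we know. It expands the distance between two coupled runs through a variance identity from [6] and passes to the eigenbasis of each client. There, a cross term between parameters and control variates is controlled by Young's inequality, with a weight tuned to each coordinate. A general theorem on Wasserstein contractions completes the argument.

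This note makes the following contributions:

- We reprove the main theorem of [5]. The cross term vanishes when the iteration matrix is transposed, so no Young inequality or tuning of weights is needed. The stationary law is written down directly.
- From the same matrix inequality, we deduce acceleration and a covariance bound for arbitrary $H$. These additions are not used in the main proof.

Section II fixes the setting, and Section III contains the proofs. Section IV works out two examples, and Section V compares the argument with earlier ones.

**Notations.** We write $\|\cdot\|$ for the Euclidean norm and the associated operator norm, and $\preccurlyeq$ for the positive semidefinite order.

## II. Problem Setup

**Federated learning.** The $N$ clients seek the minimizer $\theta^\star\in\mathbb R^d$ of
$$\frac1N\sum_{c=1}^N\Big(\tfrac12\theta^\top\mathbf A_c\theta-\mathbf b_c^\top\theta\Big).$$
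Throughout, the matrices $\mathbf A_c$ are symmetric, $0<\mu\le L$, and
$$\mu\,\mathrm{Id}\preccurlyeq\mathbf A_c\preccurlyeq L\,\mathrm{Id},\qquad 0<\gamma\le1/L,\qquad H\ge1 .$$
Gradients are perturbed by i.i.d. centered vectors $\varepsilon_c^{t,h}$, independent of the initialization, with $\mathbb E\|\varepsilon_c^{t,h}\|^2\le\sigma^2$.

**SCAFFOLD.** In round $t$, client $c$ starts from $\theta_c^{t,0}=\theta^t$ and computes, for $h=0,\dots,H-1$,
$$\theta_c^{t,h+1}=\theta_c^{t,h}-\gamma\big(\mathbf A_c\theta_c^{t,h}-\mathbf b_c+\varepsilon_c^{t,h+1}+\xi_c^t\big).\tag{1}$$
The round ends with
$$\theta^{t+1}=\frac1N\sum_{c=1}^N\theta_c^{t,H},\qquad \xi_c^{t+1}=\xi_c^t+\frac1{\gamma H}\big(\theta_c^{t,H}-\theta^{t+1}\big).\tag{2}$$

**State space.** By (2), the sum $\sum_c\xi_c^t$ is conserved. As in [2], we work on
$$\mathcal X=\Big\{\mathrm X=(\theta,\xi_1,\dots,\xi_N):\ \sum_c\xi_c=0\Big\},\qquad \|\mathrm X\|_\Lambda^2=\|\theta\|^2+\frac{\gamma^2H^2}{N}\sum_c\|\xi_c\|^2 .$$
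In [5], the zero-sum condition enters in Step 1 of the proof of Lemma 1. Fixing the sum is necessary, since runs with different sums cannot have the same limit law. Fixing it to zero loses nothing: if the $\xi_c$ have mean $m$, subtracting $m$ from every $\xi_c$ and every $\mathbf b_c$ leaves (1) and (2) unchanged.

## III. Short Analysis for Quadratics

**SCAFFOLD as an affine recursion.** The states $\mathrm X^t$ form a Markov chain on $\mathcal X$, with kernel denoted by $\mathcal K_{\gamma,H}$. We encode a state by the single vector
$$z=\boldsymbol\theta+\gamma H\boldsymbol\xi\in\mathbb R^{Nd},\qquad\text{where }\boldsymbol\theta=(\theta,\dots,\theta),\quad\boldsymbol\xi=(\xi_1,\dots,\xi_N).$$
Let $P$ be the orthogonal projection that replaces each of the $N$ blocks by their average, and let $Q=\mathrm{Id}-P$. Then
$$Pz=\boldsymbol\theta,\qquad Qz=\gamma H\boldsymbol\xi,\qquad\|z\|^2=N\|\mathrm X\|_\Lambda^2 .\tag{3}$$
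Thus $\mathrm X\mapsto z$ is a linear bijection from $\mathcal X$ onto $\mathbb R^{Nd}$, and we identify the two spaces.

Stack the other client vectors in the same way, and set
$$\mathbf A=\operatorname{diag}(\mathbf A_1,\dots,\mathbf A_N),\qquad\Gamma=\mathrm{Id}-\gamma\mathbf A,$$
$$U=\Gamma^H,\qquad S=\frac1H\sum_{h=0}^{H-1}\Gamma^h,\qquad V=\mathrm{Id}-S .$$
Unrolling (1) gives
$$\boldsymbol\theta^{t,H}=U\boldsymbol\theta^t-\gamma HS\boldsymbol\xi^t+w^t,\qquad w^t=\gamma\sum_{h=1}^H\Gamma^{H-h}(\mathbf b-\boldsymbol\varepsilon^{t,h}).$$
The vectors $w^t$ are i.i.d. and square integrable. The second equation in (2) says that $z^{t+1}=\boldsymbol\theta^{t,H}+\gamma H\boldsymbol\xi^t$. By (3), therefore,
$$z^{t+1}=Mz^t+w^t,\qquad M=UP+VQ.\tag{4}$$

**Contraction.** It remains to bound the norm of one matrix.

**Lemma 1.** *We have*
$$\|M\|^2\le\rho_{\gamma,H}:=\max\Big\{(1-\gamma\mu)^H,\ 1-\frac{1-1/e}{\gamma LH}\Big\}<1 .$$

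*Proof. Step 1: Transposition.* The matrices $U,V,P,Q$ are symmetric, and $P$ and $Q$ have orthogonal ranges. Hence, for every $z$,
$$\|M^\top z\|^2=\|PUz\|^2+\|QVz\|^2\le z^\top(U^2+V^2)z.\tag{5}$$
Since $\|M\|=\|M^\top\|$, it suffices to bound the eigenvalues of $U^2+V^2$.

*Step 2: Scalar bound.* This matrix is a polynomial in $\mathbf A$. Its eigenvalues are $u^2+(1-s)^2$, where $a\in[\mu,L]$ is an eigenvalue of $\mathbf A$ and
$$y=\gamma aH,\qquad u=(1-\gamma a)^H,\qquad s=\frac1H\sum_{h=0}^{H-1}(1-\gamma a)^h=\frac{1-u}{y}.$$
As $0\le1-\gamma a<1$, we have $0\le u\le s\le1$, so
$$u^2+(1-s)^2\le u\cdot u+(1-u)(1-s)\le\max\{u,1-s\}.$$
If $y\le1$, the maximum is $u\le(1-\gamma\mu)^H$. If $y>1$, then $u\le e^{-y}\le1/e$, and the maximum is $1-\frac{1-u}{y}\le1-\frac{1-1/e}{\gamma LH}$. □

By (3) and (4), two runs driven by the same noise satisfy, for every realization,
$$\|\mathrm X^{t+1}-\widetilde{\mathrm X}^{t+1}\|_\Lambda^2\le\rho_{\gamma,H}\,\|\mathrm X^t-\widetilde{\mathrm X}^t\|_\Lambda^2 .\tag{6}$$
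Taking expectations gives [5, Lemma 1].

**Consequence 1: The main theorem.** Following [5], let $\mathbf W_\Lambda(\nu,\nu')\in[0,\infty]$ be the infimum of $\mathbb E\|\mathrm X-\mathrm X'\|_\Lambda^2$ over all couplings $(\mathrm X,\mathrm X')$ of the laws $\nu$ and $\nu'$.

**Theorem 1** ([5, Theorem 1])**.** *For all $0<\gamma\le1/L$ and $H\ge1$, the kernel $\mathcal K_{\gamma,H}$ has exactly one stationary distribution $\pi_{\gamma,H}$ on $\mathcal X$. It has a finite second moment, and for every initial law $\nu$ and every $t\ge0$,*
$$\mathbf W_\Lambda(\nu\mathcal K_{\gamma,H}^t,\pi_{\gamma,H})\le\rho_{\gamma,H}^t\,\mathbf W_\Lambda(\nu,\pi_{\gamma,H}).$$

*Proof.* Since $\|M\|<1$, the series
$$z^\infty=\sum_{k\ge0}M^kw^k=M\Big(\sum_{k\ge0}M^kw^{k+1}\Big)+w^0\tag{7}$$
converges in mean square. The sum in parentheses has the law of $z^\infty$ and is independent of $w^0$. By (4), this law is stationary, and we call it $\pi_{\gamma,H}$.

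For any initial law, unrolling (4) and reversing the order of $w^0,\dots,w^{t-1}$ shows that $z^t$ is distributed as $M^tz^0+\sum_{k<t}M^kw^k$. This vector tends to $z^\infty$ in probability, so no other law is stationary.

Finally, start two runs from any coupling of $\nu$ and $\pi_{\gamma,H}$, independent of their common noise. At time $t$, they form a coupling of $\nu\mathcal K^t_{\gamma,H}$ and $\pi_{\gamma,H}$. Iterating (6), taking expectations, and taking the infimum over initial couplings gives the bound. □

This completes the proof of the main theorem. For the two further consequences, we keep the notation of Step 2. The relations $u+ys=1$ and $u\le s$ imply
$$u\le\frac1{1+y}\le s.\tag{8}$$

**Consequence 2: Acceleration with exact gradients.** Let $\kappa=L/\mu$ and $\alpha=\sqrt{2(1-1/e)}>1$. Let $\mathrm X^\star\in\mathcal X$ consist of $\theta^\star$ and the vectors $\xi_c^\star=\mathbf b_c-\mathbf A_c\theta^\star$.

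**Theorem 2** (cf. [5, Theorem 2])**.** *Without noise,*
$$\|\theta^t-\theta^\star\|^2\le\|M\|^{2t}\,\|\mathrm X^0-\mathrm X^\star\|_\Lambda^2\le\rho_{\gamma,H}^t\,\|\mathrm X^0-\mathrm X^\star\|_\Lambda^2 .$$
*For $H=\lceil\alpha/(\gamma\sqrt{\mu L})\rceil$, we have*
$$\|M\|^2\le1-\frac{2}{\alpha\sqrt\kappa+4}.\tag{9}$$
*With this choice, $\|\theta^t-\theta^\star\|\le\epsilon\|\mathrm X^0-\mathrm X^\star\|_\Lambda$ after $O(\sqrt\kappa\log(1/\epsilon))$ rounds.*

*Proof.* The state $\mathrm X^\star$ is fixed by the noiseless updates, so the first claim follows from (3), (4) and Lemma 1. By (8),
$$u^2+(1-s)^2\le\frac{1+y^2}{(1+y)^2}=1-\frac2{2+y+1/y}.$$
For the stated $H$, the number $Y=\gamma LH$ satisfies $\sqrt\kappa\le Y\le\alpha\sqrt\kappa+1$. Thus $y\in[Y/\kappa,Y]\subset[1/Y,Y]$, and $y+1/y\le Y+1\le\alpha\sqrt\kappa+2$. Now (5) gives (9). □

For $\kappa\ge8e(e-1)\approx37.4$, the bound (9) is at most the value $1-\alpha/\sqrt\kappa$ given in [5, Eq. (12)]. That value requires some lower bound on $\kappa$, since it is negative at $\kappa=1$.

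**Consequence 3: Stationary variance.** Let $\mathbf\Sigma^\theta$ be the covariance of $\theta$ under $\pi_{\gamma,H}$. Its norm is bounded in [5, Theorem 3] when $\gamma H$ is small in terms of both smoothness and heterogeneity. Inequality (5) gives a bound without either condition.

**Theorem 3.** *For all $0<\gamma\le1/L$ and $H\ge1$,*
$$\|\mathbf\Sigma^\theta\|\le(1+\gamma\mu H)\,\frac{\gamma\sigma^2}{N\mu}.$$

*Proof.* By independence across clients, the stacked noise has covariance at most $\sigma^2\mathrm{Id}$. Hence
$$C:=\operatorname{Cov}(w^0)\preccurlyeq\gamma^2\sigma^2\sum_{h=0}^{H-1}\Gamma^{2h}\preccurlyeq\gamma^2\sigma^2HS .$$
Using $0\le u\le s\le1$ and then (8),
$$1-u^2-(1-s)^2\ge s(2-s-u)\ge s(1-u)\ge\frac{\gamma\mu H}{1+\gamma\mu H}\,s .$$
Set $\lambda=(1+\gamma\mu H)\gamma\sigma^2/\mu$. These two estimates and (5) give
$$C\preccurlyeq\lambda(\mathrm{Id}-U^2-V^2)\preccurlyeq\lambda(\mathrm{Id}-MM^\top).$$
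The covariance of (7) is therefore bounded by a telescoping series:
$$\operatorname{Cov}(z^\infty)=\sum_{k\ge0}M^kC(M^\top)^k\preccurlyeq\lambda\sum_{k\ge0}M^k(\mathrm{Id}-MM^\top)(M^\top)^k=\lambda\,\mathrm{Id}.$$
The map $z\mapsto\theta$ averages $N$ blocks and has norm $N^{-1/2}$, so $\|\mathbf\Sigma^\theta\|\le\lambda/N$. □

## IV. Exact Illustrations

**The transpose removes a nonzero term.** Take $N=2$, $d=1$, $\mathbf A_1=L=1$, $\mathbf A_2=\mu=1/2$, $\gamma=1$ and $H=2$. Then $U=\operatorname{diag}(0,\frac14)$, $V=\operatorname{diag}(\frac12,\frac14)$, and
$$M=\frac14\begin{pmatrix}1&-1\\0&1\end{pmatrix},\qquad PUVQ=\frac1{64}\begin{pmatrix}-1&1\\-1&1\end{pmatrix}.$$
The second matrix is the cross term in $M^\top M$, which a direct expansion of $\|Mz\|^2$ must control. Its counterpart in $MM^\top$ is $UPQV=0$. Here $\|M\|^2=(3+\sqrt5)/32\approx0.16$, the bound (5) gives $0.25$, and $\rho_{\gamma,H}\approx0.68$.

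**Both regimes of the rate occur.** Suppose that $N\ge2$ clients share one Hessian, with extreme eigenvalues $\mu$ and $L$. Then $U$ and $V$ commute with $P$, and the eigenvalues of $M$ are the numbers $u$ and $1-s$ of Step 2. The spectral radius of $M$ is thus at least $\max\{(1-\gamma\mu)^H,\,1-1/(\gamma LH)\}$.

## V. Discussion and Perspectives

Theorem 1 rests on the recursion (4), the orthogonality in (5), a scalar bound, and the series (7). Several ingredients come from earlier work:

- The $\Lambda$-norm and the coupling by common noise are those of [2], where the norm builds on the Lyapunov functions of [1], [4].
- The combination $\theta_c^{t,H}+\gamma H\xi_c^t$, its unrolled expression, and the estimate of $\max\{u,1-s\}$ on either side of $y=1$ appear in [5].
- Representing a vector in a subspace and a multiplier in its orthogonal complement by their sum is the device behind Spingarn's method of partial inverses [7].
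- The series (7) is the classical backward iteration of an autoregression; see [8].

What we add is the form $M=UP+VQ$ and the estimate of its transpose. The former makes the variance identity of [6] unnecessary and allows the stationary law to be constructed explicitly. The latter replaces the weighted coordinatewise inequalities of [5] by the single line (5).

Two questions are left open. First, Theorem 3 gives the $1/N$ scaling conjectured in [5], for every $H$ and for non-diagonal Hessians, but passing from the operator norm to the trace costs a factor $d$. We do not know whether the same bound holds for the trace without this factor. Second, the proof uses that $U$ and $V$ are polynomials in one symmetric matrix. For non-quadratic objectives, the Hessians along a local trajectory need not commute, and Step 2 would need a replacement.
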